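# Leave-One-Out Invariance of Bayesian Bootstrap Credible Sets and Their Coverage in the Presence of an Outlier

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be $n\ge d+2$ points of $\mathbb R^d$, any $n-1$ of which have a convex hull with nonempty interior. Let $\mathcal C$ be the highest density Bayesian bootstrap (BB) credible set of level $1-p$ for the mean. One outlier can stretch $\mathcal C$ without bound. We ask how much posterior probability $\mathcal C$ retains when the outlier is deleted.

The answer is an identity: all $n$ leave-one-out posteriors give $\mathcal C$ exactly the same probability. This probability falls short of $1-p$ by at most $\min\{d/(n-1),\,600/\sqrt{n-d-1}\}$, wherever the observations lie. Consequently, if $p<1/e$ and $n-d$ is large enough in terms of $p$ alone, $\mathcal C$ contains every leave-one-out mean. The constant $1/e$ is sharp.

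For i.i.d. data in fixed dimension with a finite nonsingular dispersion matrix, the frequentist coverage of $\mathcal C$ tends to $1-p$ uniformly in the position of one added nonrandom outlier. The worst-case coverage of the empirical likelihood set in this situation is zero. We also find the limiting coverage against an outlier placed by an adversary, describe how the angles between several outliers affect coverage, and correct the known constant for the inflation of $\mathcal C$. In the Gaussian limit model, only exponential and double-or-nothing weights have the invariance.

# Chapter 1. Introduction

Let $X_1,\dots,X_n$ be observations in $\mathbb R^d$ and let $(W_1,\dots,W_n)$ be uniform on the unit simplex. The Bayesian bootstrap distribution of the mean (Rubin: 1981) is the law $\Lambda$ of $V=\sum W_iX_i$, with the data held fixed. Choudhuri (1998a) proved that $\Lambda$ has a logconcave density $f$ when the data do not lie in a hyperplane. He proposed the high density contour

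$$\mathcal C_{BB}=\{x: f(x)\ge\lambda\},\qquad \Lambda(\mathcal C_{BB})=1-p, \tag{1.1}$$

as a set estimate, and compared it with the empirical likelihood ratio (ELR) set of Owen (1990).

His comparison separates two effects of an outlier. The *inflation* $U$ is the largest distance from a point of the set to the mean of the other observations. The *shift* $L$ is the smallest such distance. He found that both sets are inflated without bound, and that the ELR set is eventually shifted too. He obtained no bound for the shift of the BB set, and concluded that neither method is robust.

Inflation makes a set less informative, but it need not make the stated level wrong. This suggests the following question. *If $\mathcal C_{BB}$ is computed from data that include an outlier, how credible is it to someone who has only the good data?*

We show that it is almost exactly as credible as it claims to be. Let $\Lambda_{-i}$ be the BB distribution computed without $X_i$. If the remaining points do not lie in a hyperplane, then

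$$\Lambda_{-i}(\mathcal C_{BB})=1-p-\frac{d}{n-1}\,\lambda\,\mathrm{Leb}(\mathcal C_{BB}).$$

The right side does not involve $i$. Deleting a gross outlier therefore has the same effect as deleting an ordinary observation. The result depends on choosing a high density contour: an equal-tailed BB interval follows a receding outlier to infinity.

The paper is arranged as follows. Chapter 2 reviews earlier work and lists the results we use. Chapter 3 proves the identity, bounds its last term independently of the dimension, and bounds the shift. Chapter 4 treats frequentist coverage, compares the BB and ELR sets, and explains the role of exponential weights.

# Chapter 2. Outliers and Resampling: A Short Review

## 2.1 Earlier work

The closest work is the dissertation of Choudhuri (1998a), whose journal version is Choudhuri (1998b). We refer to the dissertation throughout. Singh (1998) and Camponovo and Otsu (2011) compute breakdown points of bootstrap quantiles. Tsao and Zhou (2001) study the effect of outliers on the length of ELR intervals. These papers describe when a set becomes unbounded. Yohai and Zamar (2004) study coverage under contamination, using intervals designed for a robust functional, the median. We know of no earlier result showing that a BB set for the mean keeps its level uniformly over an outlier.

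Our identity starts from the recurrence for multivariate B-splines of Micchelli (1980), which we rederive in the form needed. A familiar related fact is that the peak of an exponentially modified Gaussian density lies on the graph of the original Gaussian density.

The dimension-free estimate requires a lower bound for $\operatorname{Var}\log f(V)$. For general logconcave densities the sharp upper bound $d$ is due to Nguyen and to Wang; see Fradelizi, Madiman and Wang (2016). Uniform densities show that no positive lower bound holds in that generality.

## 2.2 Results used in the proofs

Logconcave densities are taken upper semicontinuous. The letters $E,E_1,E_2,\dots$ denote independent standard exponential variables. We write $\varphi$ for the standard normal density in any dimension, $\Phi$ for the normal distribution function, and $\chi^2_{k,1-p}$ for the $(1-p)$ quantile of $\chi^2_k$.

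**RESULT 2.1.** (*Choudhuri 1998a, Theorems 2.1 and 2.2; Lo 1987*) If the convex hull of the data has nonempty interior, then $\Lambda$ has a logconcave density. For i.i.d. data with finite dispersion matrix $\Sigma$, the law of $\sqrt n(V-\bar X_n)$ converges weakly to $N_d(0,\Sigma)$ for almost every sample sequence.

**RESULT 2.2.** (*Prékopa 1973; Lovász and Vempala 2007, Section 5*)

(i) Marginals of logconcave functions are logconcave.

(ii) A logconcave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$.

(iii) (Grünbaum's inequality) A closed half-space containing the mean of a logconcave law has probability at least $1/e$.

**RESULT 2.3.** (*Cule and Samworth 2010, Proposition 2*) If logconcave densities $g_n$ converge weakly to a density $g$, they converge in $L^1$. If $g=\varphi$, then also $\sup_y e^{\|y\|}|g_n(y)-\varphi(y)|\to0$.

**RESULT 2.4.** (i) (*Ranga Rao 1962*) Weak convergence to $N_d(0,I)$ is uniform over convex Borel sets.

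(ii) (*Shephard and Webster 1965*) Convex bodies that converge to a convex body in the measure of the symmetric difference also converge in the Hausdorff metric.

**RESULT 2.5.** (*Karlin and Rinott 1980*) Call $F\ge0$ on $\mathbb R^k$ MTP$_2$ if $F(s\vee t)F(s\wedge t)\ge F(s)F(t)$. Products and marginals of such functions are MTP$_2$. A smooth positive $F$ is MTP$_2$ exactly when the off-diagonal entries of the Hessian of $\log F$ are nonnegative.

**RESULT 2.6.** (*Lau and Rao 1982*) Let $\sigma$ be a nonzero finite nonatomic measure on $[0,\infty)$. If $F\ge0$ is locally integrable and $F(x)=\int F(x+y)\,d\sigma(y)$ for $x\ge0$, then $F(x)=ce^{\alpha x}$ a.e. for some constants $c$ and $\alpha$.

# Chapter 3. The Credible Set under Deletion of an Observation

In this chapter the data are fixed, their convex hull has nonempty interior, and $n\ge d+2$. Put $N=n-1$ and $r=n-1-d\ge1$.

## 3.1 An exact identity

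**DEFINITION 3.1.** The observation $X_i$ is *removable* if the convex hull of the other observations has nonempty interior.

For data in general position every observation is removable.

**THEOREM 3.1.** *For each $0<p<1$ there is a unique $\lambda$ satisfying (1.1). For every removable $X_i$,*

$$\Lambda_{-i}(\mathcal C_{BB})=1-p-\delta,\qquad\text{where}\quad \delta=\frac{d}{n-1}\,\lambda\,\mathrm{Leb}(\mathcal C_{BB}). \tag{3.1}$$

Since $\lambda\,\mathrm{Leb}(\mathcal C_{BB})\le1-p$, the defect $\delta$ is small when $d$ is small compared with $n$. It is also small without this restriction, provided $n-d$ is large.

**THEOREM 3.2.** *For all data as above and every $0<p<1$,*

$$0<\delta\le\min\left\{\frac{(1-p)\,d}{n-1},\ \frac{600}{\sqrt{n-d-1}}\right\}.$$

**OBSERVATION 3.1.** The constant 600 has not been optimized, but both orders are attained. Take as data the $d$ unit vectors and $n-d$ copies of the origin. Then $f(x)=(N!/r!)(1-\sum x_j)^r$ on their convex hull, and

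$$\delta=\frac dN\binom Nd w^d(1-w)^r,$$

where $w$ is the $(1-p)$ quantile of Beta$(d,r+1)$. For fixed $p$, this has order $1/n$ when $d$ is fixed, and order $r^{-1/2}$ when $d=r$.

To prove Theorem 3.1, move $X_i$ to the origin. Then $V=BZ$, where $Z\sim\Lambda_{-i}$ and $B=1-W_i$ is independent of $Z$, with density $Nb^{N-1}$ on $(0,1)$.

**LEMMA 3.1.** *The variable $f(V)$ has no atoms.*

PROOF: By logconcavity, an atom can occur only if $f$ equals a positive constant $c$ on an open set $O$. Let $\chi$ be a smooth function with compact support in $O$. Integrating the derivative of $b^N\chi(bZ)$ over $(0,1)$ gives

$$\mathbb E\chi(Z)=\mathbb E\{\chi(V)+N^{-1}V^T\nabla\chi(V)\}=c\,(1-d/N)\int\chi .$$

So $\Lambda_{-i}$ also has a positive constant density on $O$, and in particular it is nonsingular. Repeating the argument shows that any $d+1$ observations span a simplex containing $O$.

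Fix $x\in O$ and any $d+2$ observations. The weight vectors on these observations that have mean $x$ form a segment. For each $j$, this segment contains a vector whose only zero coordinate is the $j$th. Take three such vectors. The zero coordinate of the middle one must vanish in the other two, which is a contradiction. □

**Proof of Theorem 3.1.** Lemma 3.1 gives the existence of $\lambda$. It is unique because $f$ is positive and continuous on the interior of the convex hull, which is connected.

Let $g$ be the density of $Z$. It is bounded and has compact support. A version of $f$ is $N\int_0^1b^{N-1-d}g(x/b)\,db$, which is bounded because $N>d$. On the ray $x=t\omega$, $t>0$, this formula reads

$$t^df(t\omega)=Nt^N\int_t^\infty s^{d-N-1}g(s\omega)\,ds .$$

Hence $\frac{d}{dt}(t^df)=Nt^{d-1}(f-g)$ a.e. The function $t^d(f(t\omega)-\lambda)_+$ is absolutely continuous, and it vanishes at $0$ and for large $t$. Its derivative therefore integrates to zero:

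$$\int_0^\infty I(f>\lambda)\,\{N(f-g)-\lambda d\}\,t^{d-1}\,dt=0 .$$

Integrate over $\omega$ in the unit sphere. Since $\{f=\lambda\}$ is Lebesgue null, the result is (3.1). □

## 3.2 The shift effect

Let $\bar X_{-i}$ be the mean of the data without $X_i$, and let $\eta=\max_{j\ne i}\|X_j-\bar X_{-i}\|$. When $X_i$ is the outlier, the shift $L_{BB}$ is the distance from $\bar X_{-i}$ to $\mathcal C_{BB}$.

**COROLLARY 3.1.** *Let $X_i$ be removable.*

*(i) If $p+\delta<1/e$, then $\bar X_{-i}\in\mathcal C_{BB}$, so that $L_{BB}=0$.*

*(ii) At every level, $L_{BB}\le\eta\,\{(1-p)(n-d-1)\}^{-1/2}$.*

PROOF: Suppose $L_{BB}>0$. Since $\mathcal C_{BB}$ is closed and convex, there is a unit vector $l$ with $l^T(x-\bar X_{-i})\ge L_{BB}$ on $\mathcal C_{BB}$. The law $\Lambda_{-i}$ has mean $\bar X_{-i}$. Result 2.2(iii) then gives $1-p-\delta\le1-1/e$, which proves (i).

For $Z\sim\Lambda_{-i}$ we have $\operatorname{Var}(l^TZ)\le\eta^2/n$. Chebyshev's inequality gives $(1-p)r/N\le1-p-\delta\le\eta^2/(nL_{BB}^2)$, which proves (ii). □

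For example, when $d\le(n-1)/3$, no single removable outlier shifts a 95% set. By Theorem 3.2, the same holds for any $p<1/e$ once $n-d$ is large enough in terms of $p$.

**OBSERVATION 3.2.** The constant $1/e$ cannot be increased. For $d=1$ and the data $0,\dots,0,1$, we have $\mathcal C_{BB}=[0,1-p^{1/N}]$. Deleting a zero leaves the mean $1/N$. It belongs to $\mathcal C_{BB}$ only if $p\le(1-1/N)^N<1/e$.

## 3.3 Proof of Theorem 3.2

Only the second bound needs proof. We shall show that $\log f(V)$ is spread out, by estimating the contribution of each weight to its variance.

We first record an elementary fact. A logconcave function $\phi$ on $[0,\infty)$ satisfies $\phi(0)\phi(s+t)\le\phi(s)\phi(t)$. Integrating once and then twice gives

$$\phi(0)\int_s^\infty\phi\le\phi(s)\int_0^\infty\phi,\qquad \phi(0)\int_0^\infty s\phi(s)\,ds\le\Big(\int_0^\infty\phi\Big)^2. \tag{3.2}$$

**LEMMA 3.2.** *Let $Z$ have a logconcave density $g$ on $\mathbb R^k$ and be independent of $E$. Let $a\ne0$, and let $h$ be the density of $Y=Z+Ea$. Put*

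$$M(x)=x+\mathbb E\log h(Z+xa),\qquad \theta=\operatorname{Cov}(M(E),E).$$

*Then $0<\theta\le1$ and*

$$\operatorname{Var}M(E)\ge\theta^2+c_0\,\theta(1-\theta)^2,\qquad c_0=600^{-2}.$$

PROOF: After a linear change of variables, $a$ is a coordinate vector. We work on the lines $L$ parallel to $a$ that meet the interior of the support of $g$. We write $y+s$ for $y+sa$, use primes for derivatives along $L$, and write $dL$ for Lebesgue measure on the set of lines.

On each line, $h(y)=\int_0^\infty e^{-x}g(y-x)\,dx$ is logconcave, tends to zero at both ends, and satisfies $h'=g-h$. On $\{h>0\}$ put

$$v=h'/h,\qquad u=1+v=g/h,\qquad \psi(y)=\mathbb E(E\mid Y=y).$$

Then $v$ is nonincreasing along lines and $v\ge-1$. Expectations of these functions are taken at $Y$ unless another argument is shown. Thus $\mathbb Eu=\mathbb E\psi=1$. Applying (3.2) to $e^{-x}g(y-x)$ gives $u\psi\le1$. Differentiation gives $\psi'=1-u\psi\in[0,1]$.

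STEP 1. *Reduction.* Let $\rho(s)=\mathbb Eu(Y+s)$. This function is nonincreasing and $\rho(0)=1$. Since $M'(x)=\mathbb Eu(Z+x)$, we have $\rho(s)=\mathbb EM'(s+E)$. Now

$$\operatorname{Cov}\{I(E>s),I(E>t)\}=e^{-s-t}\int_0^{s\wedge t}e^x\,dx.$$

Integrating this against $M'(s)M'(t)$ and against $M'(s)$ gives

$$\operatorname{Var}M(E)=\mathbb E\rho(E)^2,\qquad \theta=\mathbb E\rho(E)=\mathbb E\{E\,u(Y)\}=\mathbb E(u\psi)\in(0,1].$$

It is therefore enough to prove

$$1-\rho(s)\le(1-\theta)/2\qquad\text{for } s=\theta/86400. \tag{3.3}$$

Indeed, (3.3) implies $\operatorname{Var}\rho(E)\ge(1-e^{-s})(1-\theta)^2/4\ge c_0\theta(1-\theta)^2$.

STEP 2. *The quantity $J=\mathbb E\min(v^2,|v|)$ is at most $6(1-\theta)$.* We have

$$3(1-\theta)=\mathbb E\{\psi+u-2+3(1-u\psi)\}.$$

The expression in braces is affine in $\psi\in[0,1/u]$. It is thus at least $\min(u+1,v^2/u)$, which is at least $\frac12\min(v^2,|v|)$.

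STEP 3. *Chords.* For $t>0$, let $\ell(L,t)$ be the length of the interval $L\cap\{g>t\}$. Put

$$\nu(s)=\iint I(\ell>s)\,dt\,dL,\qquad \beta=\nu(0)=\int\sup_Lg\ dL<\infty .$$

The set $\{(L,\tau,s):\ell(L,e^{-\tau})>s\ge0\}$ is convex, so $\nu$ is logconcave by Result 2.2(i). Also $\int_0^\infty\nu=1$ and $\nu\le\beta$. Hence (3.2) gives

$$\nu(s)\ge\beta(1-\beta s),\qquad \iint\ell^2\,dt\,dL=2\int_0^\infty s\nu(s)\,ds\le2/\beta. \tag{3.4}$$

We first deduce that $\theta\le2/\beta$. On a given line, let $g$ attain its maximum $\gamma$ at $y_0$, with masses $\kappa_-$ and $\kappa_+$ to the left and right. Put $\kappa=\kappa_-+\kappa_+$. Then

$$\psi(y)\le\kappa_-/\gamma+(y-y_0)_+ .$$

If $h(y_0)>0$, this follows from $\psi(y_0)\le h(y_0)/\gamma\le\kappa_-/\gamma$ and $0\le\psi'\le1$. If $h(y_0)=0$, it follows from $E\le Y-y_0$. By (3.2) and the Cauchy–Schwarz inequality,

$$\int_Lg\psi\le\frac{\kappa\kappa_-+\kappa_+^2}{\gamma}\le\frac{\kappa^2}{\gamma}\le\int_0^\gamma\ell^2\,dt .$$

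Integrating over $L$ gives $\theta\le2/\beta$.

Next, $\ell(L,t)>s$ implies $\sup_Lh\ge t(1-e^{-s})$. So

$$\mathbb Ev_+=\int\sup_Lh\ dL\ge(1-e^{-s})\,\nu(s).$$

Taking $s=1/(2\beta)$ and using (3.4), we get $\mathbb Ev_+\ge\min(1,\beta)/6$. On the other hand, $\mathbb Ev_+=\mathbb Ev_-\le\sqrt J$, because $v_-\le1$. Therefore

$$\beta-\nu(1)\le\min(\beta,\beta^2)=\max(1,\beta)\min(1,\beta)^2\le72J/\theta. \tag{3.5}$$

STEP 4. *For $T\ge1$, $\mathbb E(v-T)_+\le74J/(\theta T)$.* Only lines on which $\{v>1\}$ is nonempty contribute. On such a line let $y_1$ be the right end of this set, and let $\gamma_1=\sup_{y<y_1}g(y)$. Then $\int h(y_1)\,dL=\mathbb E\{vI(v>1)\}\le J$. Also

$$\int_Lhv\,I(v>T)=\sup_{\{v>T\}}h\le\gamma_1/T .$$

Suppose $t<\gamma_1$ and $\ell(L,t)>1$. The chord $L\cap\{g>t\}$ begins to the left of $y_1$. If it extends beyond $y_1$, then $t\le2h(y_1)$, since $g\le2h$ to the right of $y_1$. Otherwise it ends at some $y\le y_1$, and $h(y_1)\ge h(y)\ge t(1-e^{-1})>t/2$. In both cases $t\le2h(y_1)$. Hence

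$$\int\gamma_1\,dL\le2J+\beta-\nu(1),$$

and (3.5) proves the claim.

STEP 5. *Conclusion.* Let $v_T=\min(v,T)$. Since $h(y-x)\le e^xh(y)$ for $x\ge0$, on each line we have

$$\int h(y)\{v_T(y)-v_T(y+s)\}\,dy=\int\Big(\int_{y-s}^yh\Big)(-dv_T(y))\le(e^s-1)\int h\,(-dv_T)=(e^s-1)\int hvv_T .$$

The last equality is an integration by parts. Also $vv_T\le T\min(v^2,|v|)$. For $s\le1$, Steps 2 and 4 now give

$$1-\rho(s)\le\mathbb E(v-T)_++2sTJ\le6(1-\theta)\Big(\frac{74}{\theta T}+2sT\Big).$$

The choice $T=1800/\theta$ and $s=\theta/86400$ yields (3.3). □

**LEMMA 3.3.** $\ 1+\operatorname{Var}\log f(V)\ge c_0\,r(d+1)^2/n^2$.

PROOF: Write $W_i=E_i/S$, where $S=\sum E_i$ is independent of $V$. Put $a_i=(X_i,1)$ and $Y=\sum E_ia_i=(SV,S)$. The density $h$ of $Y$ satisfies $h(Y)=S^re^{-S}f(V)/N!$. Define

$$G=\log f(V)+r\log S=\log h(Y)+S+\log N!,\qquad\theta_i=\operatorname{Cov}(G,E_i).$$

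Then $\sum\theta_i=r\operatorname{Cov}(\log S,S)=r$.

If $X_i$ is removable, then $\mathbb E(G\mid E_i=x)$ differs by a constant from the function $M$ of Lemma 3.2, with $a=a_i$ and $Z=Y-E_ia_i$. If $X_i$ is not removable, then $a_i$ lies outside the span of the other $a_j$. In that case $h(Y)e^{E_i}$ does not depend on $E_i$, and $\theta_i=0$.

The function $\theta^2+c_0\theta(1-\theta)^2$ is convex on $[0,1]$. By independence of the $E_i$ and Jensen's inequality,

$$\operatorname{Var}G\ge\sum_i\operatorname{Var}\mathbb E(G\mid E_i)\ge\sum_i\{\theta_i^2+c_0\theta_i(1-\theta_i)^2\}\ge\frac{r^2}n+c_0\,r\,\frac{(d+1)^2}{n^2}.$$

Finally, $\operatorname{Var}G=\operatorname{Var}\log f(V)+r^2\operatorname{Var}\log S$, and $\operatorname{Var}\log S=\sum_{k\ge n}k^{-2}\le n^{-1}+n^{-2}$. □

**Proof of Theorem 3.2.** Take $E$ independent of $V$. The variable $E-\log f(V)$ has density $e^{-t}\,\mathrm{Leb}\{f\ge e^{-t}\}$, which is logconcave by Result 2.2(i). Its variance is $1+\operatorname{Var}\log f(V)$. Evaluate this density at $t=-\log\lambda$. Result 2.2(ii) and Lemma 3.3 give

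$$\lambda\,\mathrm{Leb}(\mathcal C_{BB})\le\frac{600\,n}{(d+1)\sqrt r}.$$

Since $d/(n-1)\le(d+1)/n$, the theorem follows. □

# Chapter 4. Frequentist Coverage and Comparison with Empirical Likelihood

Now let $X_1,\dots,X_n$ be i.i.d. with mean $\mu_0$ and finite nonsingular dispersion matrix $\Sigma$. Add $m$ further points $x=(x_1,\dots,x_m)$, and let $\mathcal C_n(x)$ be the set (1.1) computed from all $n+m$ points. The numbers $d$, $m$ and $p$ are fixed while $n\to\infty$. The event that the $X_i$ lie in a hyperplane has probability tending to zero and is ignored. Put

$$a_j=n^{-1/2}\Sigma^{-1/2}(x_j-\mu_0).$$

In this chapter $Z\sim N_d(0,I)$.

## 4.1 Coverage in the presence of outliers

**THEOREM 4.1.** *Let the added points be nonrandom.*

*(i) For $m=1$,*

$$\sup_{x\in\mathbb R^d}\big|P\{\mu_0\in\mathcal C_n(x)\}-(1-p)\big|\longrightarrow0 .$$

*The same holds for any $m$ if the supremum is restricted to pairwise orthogonal $a_1,\dots,a_m$.*

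*(ii) If the infimum is taken over all $x$ with $a_j^Ta_l\le0$ for $j\ne l$, then*

$$\liminf_n\ \inf_xP\{\mu_0\in\mathcal C_n(x)\}\ge1-p.$$

*(iii) Let $m=2$, and keep $a_1,a_2$ fixed with $a_1^Ta_2>0$. Then the coverage has a limit strictly smaller than $1-p$. If $a_1=a_2$, this limit tends to $0$ as $\|a_1\|\to\infty$.*

So the set tolerates one outlier, or several that pull in mutually non-acute directions. Two outliers pulling together can destroy its coverage.

The next theorem allows a single outlier to be placed by an adversary who knows both the sample and $\mu_0$.

**THEOREM 4.2.** *For $m=1$,*

$$P\{\mu_0\in\mathcal C_n(x)\text{ for every }x\in\mathbb R^d\}\longrightarrow P\{-2\log\Phi(-\|Z\|)\le\chi^2_{d+1,1-p}\}.$$

For $d=1$ the limit is $(1-2p)_+$. For a 95% set it is about $0.90$, $0.88$ and $0.87$ in dimensions 1, 2 and 3.

## 4.2 Comparison with ELR confidence sets

For fixed $n$, every weight vector admitted by the ELR set gives the outlier a weight bounded away from zero (Choudhuri: 1998a, proof of Theorem 3.1). The whole ELR set therefore escapes to infinity with the outlier. Its coverage has infimum $0$ over $x$ for every $n$, in contrast with Theorem 4.1(i).

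We now turn to the inflation $U_{BB}=\sup\{\|y-\bar X_n\|:y\in\mathcal C_n(x)\}$. Choudhuri measures it in units of $\|x-\bar X_n\|/n$. His lower bound for the ELR set has limiting constant $u_0$, the root larger than 1 of

$$u-1-\log u=\tfrac12\chi^2_{d,1-p}.$$

For the BB set his Theorem 3.2 gives the constant $-\log p$ in every dimension. That value is right for $d=1$ but too small for $d\ge2$. Its derivation uses a quantile of the projection on the outlier's direction. A high density contour also omits mass in the other directions, and so it must reach farther. His conclusion that the BB constant is the smaller one remains true.

**THEOREM 4.3.** *Let $m=1$, and let $x=x^{(n)}$ be nonrandom with $\|x\|/\sqrt n\to\infty$. Then*

$$\frac{n\,U_{BB}}{\|x-\bar X_n\|}\longrightarrow\tfrac12\chi^2_{d+1,1-p}\quad\text{in probability.}$$

*Moreover, $\frac12\chi^2_{d+1,1-p}<u_0$ for all $d\ge1$ and $0<p<1$.*

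**Table 4.1:** Inflation constants. The values of $u_0$ are from Choudhuri (1998a).

| $p$ | $-\log p$ | BB, $d=2$ | $u_0$, $d=2$ | BB, $d=3$ | $u_0$, $d=3$ |
|---|---|---|---|---|---|
| .01 | 4.61 | 5.67 | 7.64 | 6.64 | 8.85 |
| .05 | 3.00 | 3.91 | 5.74 | 4.74 | 6.83 |
| .10 | 2.30 | 3.13 | 4.89 | 3.89 | 5.90 |
| .20 | 1.61 | 2.32 | 3.99 | 2.99 | 4.91 |

## 4.3 A Gaussian limit model

The credible set is affine equivariant, so we take $\mu_0=0$ and $\Sigma=I$. Let $h_a$ be the density of $Y_a=Z+\sum_jE_ja_j$, with $Z$ independent of the $E_j$. It is smooth, positive and logconcave. Define

$$\pi_a(z)=P\{h_a(Y_a)\le h_a(z)\}.$$

**LEMMA 4.1.** *Let $D=\{h_a\ge\lambda\}$ with $0<\lambda<\max h_a$, and put $\Delta=P(Z\in D)-P(Y_a\in D)$.*

*(i) If $m=1$, or if the $a_j$ are pairwise orthogonal, then $\Delta=0$.*

*(ii) If $a_j^Ta_l\le0$ for $j\ne l$, then $\Delta\ge0$.*

*(iii) If $m=2$ and $a_1^Ta_2>0$, then $\Delta<0$.*

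PROOF: Let $h_j$ be the density of $Z+\sum_{i\le j}E_ia_i$, and write $h=h_m$ and $\partial_j=a_j^T\nabla$. Then $h_{j-1}-h_j=\partial_jh_j$. On the boundary of the convex set $D$ we have $h_j=\lambda h_j/h$. Integrating along chords parallel to $a_j$ gives

$$\Delta=\sum_{j=1}^m\int_D\partial_jh_j=\lambda\sum_{j=1}^{m-1}\int_D\partial_j(h_j/h).$$

This settles the case $m=1$. In general,

$$\frac{h(y)}{h_j(y)}=\mathbb E\,\frac{h_j(y-\sum_{l>j}E_la_l)}{h_j(y)} .$$

So if the functions $\partial_l\partial_j\log h_j$, $l>j$, have a common sign everywhere, then $\partial_j(h_j/h)$ has that sign.

(i) The function $\log h_j(y)+\|y\|^2/2$ depends only on $a_i^Ty$ for $i\le j$. Under orthogonality the mixed derivatives therefore vanish.

(ii) We have

$$h_j\Big(y+\sum_is_ia_i\Big)=\int\varphi\Big(y+\sum_{i\le j}t_ia_i+\sum_{i>j}s_ia_i\Big)\prod_{i\le j}e^{t_i-s_i}I(t_i\le s_i)\,dt .$$

Every factor of the integrand is MTP$_2$ in $(s,t)$. By Result 2.5 the mixed derivatives are nonnegative.

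(iii) Rotate so that $a_1=\alpha e_1$ with $\alpha>0$, and write $y=(y_1,y')$. Then $h_1(y)=k_\alpha(y_1)\varphi(y')$, where

$$k_\alpha(t)=\frac{\varphi(t)}\alpha\int_0^\infty e^{st-s^2/2-s/\alpha}\,ds=\frac1\alpha\, e^{-t/\alpha+1/(2\alpha^2)}\,\Phi(t-1/\alpha). \tag{4.1}$$

Recall that $-1<(\log\Phi)''<0$. Hence $\partial_2\partial_1\log h_1=(a_1^Ta_2)(\log k_\alpha)''<0$. □

The next two lemmas transfer this to the BB, uniformly in the positions of the outliers.

**LEMMA 4.2.** *As $\epsilon\to0$, $\ \sup_{a,t}P\{|\log h_a(Y_a)-t|\le\epsilon\}\to0$.*

PROOF: An invertible linear map changes $\log h_a(Y_a)$ by a constant. It is thus enough to consider the compact family

$$Y=\Gamma Z+\sum E_jb_j,\qquad\Gamma\Gamma^T+\sum b_jb_j^T=I .$$

Each such $Y$ has a logconcave density $h$. By Result 2.3, $h$ depends continuously in $L^1$ on $(\Gamma,b)$. The laws of $\log h(Y)$ therefore form a weakly compact family, and it suffices to show that none of them has an atom.

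An atom would make $h$ a positive constant on an open set. In the sense of distributions, $\prod_j(1+b_j^T\nabla)h$ is the law of $\Gamma Z$. This Gaussian law would then have a positive constant density on an open set, which is impossible. □

Let $\pi_n(x)=\Lambda\{f\le f(\mu_0)\}$, where $\Lambda$ and $f$ refer to all $n+m$ points. Then $\mu_0\in\mathcal C_n(x)$ exactly when $\pi_n(x)\ge p$. Put $Z_n=-\sqrt n\,\bar X_n$, and let $f_n$ be the BB density of $Y_n=\sqrt n(V-\bar X_n)$.

**LEMMA 4.3.** *Both $\sup_x\|f_n-h_a\|_1$ and $\sup_x|\pi_n(x)-\pi_a(Z_n)|$ tend to zero in probability.*

PROOF: The sequence $Z_n$ is tight. So we may fix $R$, fix a sample sequence for which Result 2.1 holds, and argue along those $n$ with $\|Z_n\|\le R$.

Let $V^*$ be the BB mean of $X_1,\dots,X_n$ alone, and let $g_n$ be the density of $Z^*=\sqrt n(V^*-\bar X_n)$. By Result 2.3, $\sup_ye^{\|y\|}|g_n(y)-\varphi(y)|\to0$.

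Let $B$ be the total weight of the $X_i$, and let $B\tau_j/n$ be the weight of $x_j$. Write $|t|=\sum t_j$ and $A=[a_1,\dots,a_m]$. Then $B=(1+|\tau|/n)^{-1}$. The vector $\tau$ is independent of $Z^*$ and has density $c_n(1+|t|/n)^{-n-m}$ on $\mathbb R_+^m$, where $c_n\to1$. Moreover,

$$Y_n=\{BZ^*+(1-B)Z_n\}+A(B\tau).$$

By Scheffé's theorem, the pair $(BZ^*+(1-B)Z_n,\ B\tau)$ converges in total variation to $(Z,(E_1,\dots,E_m))$. This pair does not involve $A$, which proves the first assertion.

For the second assertion we need the relative error at the point $Z_n$. Conditioning on $\tau$ gives

$$f_n(Z_n)=\int_{\mathbb R_+^m}g_n(Z_n-At)\,q_n(t)\,dt,\qquad q_n(t)=c_n(1+|t|/n)^{d-n-m}.$$

This is the value of the logconcave version. Indeed, for large $n$ the point $Z_n$ is interior to the support of $g_n$, so the mixture formula for the density is continuous there by dominated convergence. Compare it with

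$$h_a(Z_n)=\int_{\mathbb R_+^m}\varphi(Z_n-At)\,e^{-|t|}\,dt.$$

We have $\sup_t(1+|t|)^{m+1}|q_n(t)-e^{-|t|}|\to0$. The two integrands therefore differ by at most $\epsilon_n(1+|t|+\|At\|)^{-m-1}$, where $\epsilon_n\to0$ does not depend on $A$. Put

$$\kappa_A=\mathrm{Leb}\{t\in\mathbb R_+^m:|t|+\|At\|\le1\}.$$

By homogeneity, the bound on the difference integrates to $\epsilon_n\kappa_A$. Also $h_a(Z_n)\ge c\,\kappa_A$, with $c>0$ depending only on $R$ and $d$. Hence $f_n(Z_n)/h_a(Z_n)\to1$ uniformly in $A$.

Fix $0<\epsilon<1$. For large $n$ and all $A$, we have $\|f_n-h_a\|_1\le\epsilon^2$ and $|f_n(Z_n)/h_a(Z_n)-1|\le\epsilon$. The set $\{|f_n-h_a|>\epsilon h_a\}$ has $h_a$-probability at most $\epsilon$. Outside it, the sets $\{f_n\le f_n(Z_n)\}$ and $\{h_a\le h_a(Z_n)\}$ can differ only where

$$|\log h_a-\log h_a(Z_n)|\le\log\frac{1+\epsilon}{1-\epsilon}.$$

Lemma 4.2 completes the proof. □

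## 4.4 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** For $0<p'<1$, the set $\{\pi_a\ge p'\}$ is the high density contour of $h_a$ with probability $1-p'$. It is convex. By Lemma 4.3, the central limit theorem and Result 2.4(i), for every small $\epsilon>0$,

$$P\{\pi_a(Z)\ge p+\epsilon\}-o(1)\le P\{\mu_0\in\mathcal C_n(x)\}\le P\{\pi_a(Z)\ge p-\epsilon\}+o(1),$$

uniformly in $x$. Lemma 4.1 now gives (i) and (ii).

For fixed $a$ the variable $\pi_a(Z)$ has no atoms, so the coverage tends to $P\{\pi_a(Z)\ge p\}$. Lemma 4.1(iii) gives the first statement of (iii).

Finally, let $a_1=a_2$ have length $\alpha\to\infty$. For fixed $z$,

$$h_a(z)=\int_0^\infty\varphi(z-sa_1)\,se^{-s}\,ds=O(\alpha^{-2}).$$

With probability at least $1-\epsilon$, the vector $Y_a$ lies in a box of volume $O(\alpha)$. Hence $\pi_a(z)\le\epsilon+O(\alpha^{-1})$, and so $P\{\pi_a(Z)\ge p\}\to0$. □

**Proof of Theorem 4.2.** We claim that, for $m=1$,

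$$\inf_a\pi_a(z)=P\{\chi^2_{d+1}\ge-2\log\Phi(-\|z\|)\}. \tag{4.2}$$

By Lemma 4.1(i), $\pi_a(z)=P\{h_a(Z)\le h_a(z)\}$. Rotate so that $a=\alpha e_1$. Put $\rho=\|z\|$ and $k_0=\varphi$. By (4.1), $k_\alpha/\varphi$ is nondecreasing and $k_\alpha/\Phi$ is decreasing. The first fact shows that $h_a(z)\ge h_a(-\rho e_1)$, and that $k_\alpha$ increases on $(-\infty,0]$. It follows that

$$\{y:\Phi(y_1)e^{-\|y'\|^2/2}\le\Phi(-\rho)\}\subset\{y:h_a(y)\le h_a(-\rho e_1)\}.$$

For $y_1<-\rho$ this uses the monotonicity of $k_\alpha$, and for $y_1\ge-\rho$ that of $k_\alpha/\Phi$.

Under the standard normal law, $\Phi(y_1)$ is uniform and independent of $y'$. So $-2\log\Phi(y_1)+\|y'\|^2$ has the $\chi^2_{d+1}$ distribution. This proves "$\ge$" in (4.2). For equality, take $a$ opposite to $z$ and let $\alpha\to\infty$, so that $\alpha k_\alpha\to\Phi$.

The right side of (4.2) is continuous and strictly decreasing in $\|z\|$. The theorem follows from Lemma 4.3 and the central limit theorem. □

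## 4.5 Proof of Theorem 4.3

In the standardized coordinates, rotate so that $a=\alpha e_1$, where $\alpha\to\infty$. Divide the first coordinate of $Y_n$ by $\alpha$. By Lemma 4.3 and Result 2.3, the resulting density converges in $L^1$, in probability, to $e^{-s}\varphi(y')I(s\ge0)$. Under this limit, $2s+\|y'\|^2$ has the $\chi^2_{d+1}$ distribution. The cutoffs therefore converge, and the rescaled credible sets converge in measure to

$$\{(s,y'):s\ge0,\ 2s+\|y'\|^2\le\chi^2_{d+1,1-p}\}.$$

By Result 2.4(ii) they also converge in the Hausdorff metric. In the original coordinates, the points of $\mathcal C_n(x)-\bar X_n$ thus have the form $s(x-\mu_0)/n+O_P(n^{-1/2})$, and the largest value of $|s|$ tends to $\frac12\chi^2_{d+1,1-p}$. This proves the limit.

For the inequality, put $u=u_0$, $t=u-1-\log u$ and $b=d/2$. Note that $e^{u-t}=eu$. Let $\Gamma_b$ denote a gamma variable with shape $b$. We must show that $P(\Gamma_{b+1/2}>u)<P(\Gamma_b>t)=p$.

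For $d=1$, Jensen's inequality and $t+1\le u$ give

$$P(\Gamma_{1/2}>t)=e^{-t}\,\mathbb E\big[\{\pi(t+E)\}^{-1/2}\big]\ge\frac{e^{-t}}{\sqrt{\pi u}}>\frac{e^{-t}}{eu}=P(\Gamma_1>u).$$

For $d\ge2$ we have

$$P(\Gamma_b>t)-P(\Gamma_{b+1}>u)=\frac{e^{-u}}{\Gamma(b)}\int_0^u\{e^{u-s}I(s>t)-1\}\,s^{b-1}\,ds .$$

The expression in braces has the sign of $s-t$, and $b\ge1$. So the integral is at least $t^{b-1}(eu-1-u)>0$. Since $\Gamma_{b+1/2}$ is stochastically smaller than $\Gamma_{b+1}$, the proof is complete. □

## 4.6 The role of exponential weights

In the Gaussian model, the weight $E$ of the outlier may be replaced by another nonnegative variable $\xi$. The last theorem, which concerns this model only, says when the invariance survives.

**THEOREM 4.4.** *Let $\xi\ge0$ have mean one and be independent of $Z$. Let $h$ be the density of $Y=Z+\xi a$. Then*

$$P\{h(Z)\ge\lambda\}=P\{h(Y)\ge\lambda\}\qquad\text{for all } a\in\mathbb R^d\text{ and }\lambda>0$$

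*if and only if $\xi$ is standard exponential or is uniform on $\{0,2\}$.*

The second law is the double-or-nothing weight of random subsampling (Hartigan: 1969). Its contours become disconnected as $\|a\|$ grows, so only the exponential law gives both invariance and convex sets. The proof passes through an equation for $|\xi-\xi'|$ studied by Puri and Rubin (1970) and Stadje (1994).

PROOF: The exponential case is Lemma 4.1(i). The two-point case follows from the symmetry $y\mapsto2a-y$.

Conversely, suppose $h(Z)$ and $h(Y)$ have the same law for every $a$. Let $\xi'$ be an independent copy of $\xi$. Equating the means gives

$$\mathbb E\,e^{-\|a\|^2\xi^2/4}=\mathbb E\,e^{-\|a\|^2(\xi-\xi')^2/4}.$$

By uniqueness of Laplace transforms, $|\xi-\xi'|$ has the law of $\xi$.

Put $w(s)=P(\xi=s)$. As $\|a\|\to\infty$, we have $h(Z)\to w(0)\varphi(Z)$ and $h(Y)\to w(\xi)\varphi(Z)$ boundedly. Comparing the first two moments shows that $w(\xi)=w(0)$ almost surely.

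If $w(0)>0$, then $\xi$ is uniform on $k\ge2$ points, one of which is $0$. The largest point has probability $1/k$ under $\xi$ and $2/k^2$ under $|\xi-\xi'|$. So $k=2$, and the other point is $2$.

If $w(0)=0$, then $\xi$ has no atoms. Its survival function satisfies $\bar F(s)=2\,\mathbb E\bar F(s+\xi)$ for $s\ge0$. By Result 2.6, $\xi$ is exponential. □
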